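\documentclass[11pt]{article}
\usepackage[hmargin=0.9in,vmargin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz-cd,hyperref}

\newcommand{\Pb}{\mathcal{P}}
\newcommand{\Perm}{\mathcal{S}}
\newcommand{\dkr}{d_{\mathrm{KR}}}
\newcommand{\muhat}{\hat{\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

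\title{Kernel hierarchies and learning curves in the mean field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernels on the states of $M$ particles are known to have mean field limits when they ignore the particle labels in each argument separately. We consider all bounded, equicontinuous kernels that are invariant when both arguments are relabeled together. This class contains the Gaussian, Laplace, Mat\'ern and inner product kernels. We classify its mean field limits: they are exactly the sums of a hierarchy of positive definite $n$-body kernels, and the known limits are the term $n=0$. We then show that the $n$-th term governs learning from $N\sim\alpha\binom Mn$ samples. Under a nondegeneracy condition that cannot be dropped, the test error of kernel ridge regression converges to a value given by two equations on the space of probability measures. This holds for every $n\ge1$ and for arbitrary exchangeable particle data. Neither smoothness of the kernel nor independence of the particles is required.
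\end{abstract}

\section{Introduction}

Large systems of interacting particles are usually studied through their mean field limit, in which a state $\vec x\in X^M$ is replaced by a probability measure on the one-particle space $X$. In biological and social applications the relevant laws are often unknown and have to be learned from data \cite{BFHM,LZTM}. One would like the mean field limit to describe the learning method as well.

For kernel methods this program was started by Fiedler, Herty, Rom, Segala and Trimpe \cite{FHRST}. They showed that bounded, equicontinuous kernels $k^{[M]}$ on $X^M$ which are permutation invariant in each argument converge, along a subsequence, to a kernel on $\Pb(X)$. They also related the reproducing kernel Hilbert spaces (RKHS) $H_M$ to the RKHS of the limit. Fiedler, Herty and Trimpe \cite{FHT} then proved convergence of support vector machines at fixed regularization, with a fixed or an infinite number of samples.

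To be concrete, suppose that we observe $N$ independent snapshots $\vec x_j\in X^M$ and noisy values $y_j$ of an observable $f_M$. Kernel ridge regression, or equivalently Gaussian process regression, returns
\begin{equation}\label{eq.krr}
\hat f_M=\argmin_{f\in H_M}\ \sum_{j=1}^N\big(y_j-f(\vec x_j)\big)^2+\lambda\|f\|_{H_M}^2,\qquad\lambda>0 .
\end{equation}
Its expected test error $\mathcal R_M(N)$, as a function of $N$, is the \emph{learning curve}. We ask whether the mean field limit of the kernel determines the learning curve when $N$ grows with $M$. There are two obstacles. First, the symmetry required in \cite{FHRST}, which its authors name as a drawback, excludes the standard kernels on $X^M$ and every observable that refers to an individual particle. Second, mean field convergence controls $k^{[M]}$ only up to an error $o(1)$, whereas \eqref{eq.krr} is sensitive to eigenvalues of size $1/N$.

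We answer the question assuming no symmetry beyond $k^{[M]}(\sigma\vec x,\sigma\vec x')=k^{[M]}(\vec x,\vec x')$ for permutations $\sigma$. The limit $k$ is then a function of a coupling $\pi$ of two measures $\mu,\nu\in\Pb(X)$. The first main result, Theorem \ref{thm.class}, identifies all such limits. They are the functions
\begin{equation}\label{eq.expansion}
k(\pi)=\sum_{n=0}^\infty\int_{X^n\times X^n}K_n^{\mu,\nu}(a,b)\dd\pi^{\otimes n}(a,b),
\end{equation}
where the $K_n$ are uniquely determined, centered, positive definite $n$-body kernels. The kernels of \cite{FHRST} are the term $n=0$. Theorem \ref{thm.operator} shows that, for exchangeable data, the integral operator of $k^{[M]}$ splits asymptotically into $\binom Mn$ rescaled copies of the operator of $K_n$, for $n=0,1,\dots$. The error vanishes in trace norm, and this removes the second obstacle. The final result, Theorem \ref{thm.curve}, computes the limit of $\mathcal R_M(N)$ at every polynomial scale. When $N\sim\alpha\binom Mn$ and the kernel is nondegenerate, the terms of the target of order less than $n$ are learned completely and those of order greater than $n$ act as noise. The term of order $n$ is learned in part, by an amount that we determine exactly. Figure \ref{fig.diagram} displays these relations.

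\begin{figure}[ht]\centering
\begin{tikzcd}[column sep=9em]
k^{[M]}\arrow[r,"\text{Theorem \ref{thm.class}}"]\arrow[d]&(K_n)_{n\ge0}\arrow[d]\\
T^{[M]}\arrow[r,"\text{Theorem \ref{thm.operator}}"]\arrow[d]&(T_n)_{n\ge0}\arrow[d]\\
\mathcal R_M(N)\arrow[r,"\text{Theorem \ref{thm.curve}}"]&\int e\dd\Lambda
\end{tikzcd}
\caption{Mean field limits of the kernels, their integral operators and their learning curves.}\label{fig.diagram}
\end{figure}

The expansion \eqref{eq.expansion} is an analogue of Schoenberg's theorem on kernels that are positive definite on all spheres \cite{Sch}. For fixed marginals its form is predicted by the representation theory of the group of measure preserving transformations \cite{Ner}, which our proof does not use. The closest results on learning curves concern inner product kernels and uniform data on the sphere or the hypercube. There the plateaus between the scales $M^n$ were found in \cite{GMMM}, after work on the linear scale in \cite{EK10}, and the transitions were computed in \cite{Mis,HL,XHMLP}. Other data and kernels have been treated at the quadratic scale \cite{PWZ}, for product kernels \cite{ZLCL} and under power-law anisotropy \cite{RWL}. The general theorems in \cite{MMM,MS} assume concentration properties of the eigenfunctions, and the problem of replacing these by more interpretable conditions is raised in \cite{MS}. Our hypotheses are of the kind used in mean field theory, and they allow arbitrary dependence between the particles. In this generality the eigenvalue formula of \cite{MS} no longer holds, see Section \ref{sec.spectrum}. Its scalar effective ridge is replaced by a function of the macroscopic state $\mu$.

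Section \ref{sec.prelim} fixes the notation and recalls some tools. The limit kernels are classified in Section \ref{sec.kernels}, the integral operators are studied in Section \ref{sec.rkhs}, and the learning curves in Section \ref{sec.curve}. Section \ref{sec.examples} contains examples, and Section \ref{sec.conclusion} discusses the scope of the results.

\section{Preliminaries and notation}\label{sec.prelim}

Throughout, $(X,d_X)$ is a compact metric space of diameter $D$, and Hilbert spaces are real and separable. Moduli of continuity are taken to be concave, which is no restriction on a bounded space. The limit $M\to\infty$ may be taken along any infinite set of integers. We put $[M]=\{1,\dots,M\}$. For $\vec x,\vec x'\in X^M$ and a permutation $\sigma\in\Perm_M$ let $\sigma\vec x=(x_{\sigma(1)},\dots,x_{\sigma(M)})$ and
\[
d_M(\vec x,\vec x')=\frac1M\sum_{i=1}^Md_X(x_i,x_i'),\qquad
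\muhat[\vec x]=\frac1M\sum_{i=1}^M\delta_{x_i},\qquad
\muhat[\vec x,\vec x']=\frac1M\sum_{i=1}^M\delta_{(x_i,x_i')}.
\]
The space $X\times X$ carries the sum metric. The compact spaces $\Pb(X)$ and $\Pb(X\times X)$ carry the Kantorovich--Rubinstein distance $\dkr$. We use the standard facts
\begin{equation}\label{eq.facts}
\dkr(\muhat[\vec x],\muhat[\vec x'])=\min_{\sigma\in\Perm_M}d_M(\vec x,\sigma\vec x'),\qquad
\gamma_M:=\sup_{\mu\in\Pb(X)}\int\dkr(\muhat[\vec x],\mu)\dd\mu^{\otimes M}(\vec x)\longrightarrow0 .
\end{equation}
The marginals of $\pi\in\Pb(X\times X)$ are always called $\mu$ and $\nu$, and $d_X(\pi)=\int d_X\dd\pi$. We regard $\pi^{\otimes n}$ as a measure on $X^n\times X^n$. The coupling of $\mu$ with itself along the diagonal is $\Delta_\mu$.

As in \cite{FHRST}, limits exist by the following theorem of Lions, see \cite[Theorem 2.1]{Car}.

\begin{theorem}\label{thm.lions}
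Let $Z$ be a compact metric space. Let $h_M:Z^M\to\R$ be uniformly bounded and satisfy $|h_M(\vec z)-h_M(\vec z\,')|\le\omega(\dkr(\muhat[\vec z],\muhat[\vec z\,']))$ for one modulus $\omega$. Then there is $h\in C(\Pb(Z))$ such that $\sup_{\vec z}|h_M(\vec z)-h(\muhat[\vec z])|\to0$ along a subsequence.
\end{theorem}

\subsection{Functions of independent variables}

A function in $L^2(\mu^{\otimes n};\mathcal H)$ is \emph{centered} if its integral in each single variable vanishes. For $n=0$ this is just a vector in $\mathcal H$. Let $E_i$ denote integration of the $i$-th variable against $\mu$, and let $x_S$ list the $x_i$, $i\in S$, in the order of their indices. Every $\Phi\in L^2(\mu^{\otimes M};\mathcal H)$ has the orthogonal Hoeffding decomposition \cite{Hoe} into centered functions,
\begin{equation}\label{eq.hoeffding}
\Phi(\vec x)=\sum_{S\subseteq[M]}\Phi^\mu_S(x_S),\qquad\Phi_S^\mu=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,\Phi .
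\end{equation}
We also use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}. If $\zeta$ is a square integrable function of independent variables, and $\zeta_i$ is its value after resampling the $i$-th one, then $\Var\zeta\le\frac12\sum_i\E(\zeta-\zeta_i)^2$.

\subsection{Integral operators}

We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $(u\otimes u')w=\langle u',w\rangle u$. Let $\Omega$ be a standard probability space. For $\Phi\in L^2(\Omega;\mathcal H)$ let $T_\Phi$ be the operator on $L^2(\Omega)$ with integral kernel $\langle\Phi(z),\Phi(z')\rangle$. If $\Phi_i$ are the coordinates of $\Phi$ in an orthonormal basis, then $T_\Phi=\sum_i\Phi_i\otimes\Phi_i$. Hence $UT_\Phi U^*=T_{U\Phi}$ for bounded operators $U$ on $L^2(\Omega)$, and
\begin{equation}\label{eq.featurebound}
\tr T_\Phi=\|\Phi\|^2,\qquad\|T_\Phi-T_{\Phi'}\|_1\le(\|\Phi\|+\|\Phi'\|)\,\|\Phi-\Phi'\| .
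\end{equation}

\begin{lemma}\label{lem.operators}
\begin{enumerate}
\item If positive trace class operators converge weakly to a trace class operator, and their traces converge to its trace, then they converge in trace norm.
\item Let $\Phi,\Phi'$ be square integrable, with values in possibly different Hilbert spaces. Their Gram matrices $\bK,\bK'$ at independent points $z_1,\dots,z_N\in\Omega$ satisfy $\E\|\bK-\bK'\|_1\le N\|T_\Phi-T_{\Phi'}\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For a positive $T$ and a finite rank projection $P$, \eqref{eq.featurebound} gives $\|T-PTP\|_1^2\le4\tr T\cdot\tr((I-P)T)$. Along the sequence, the right side converges and $PTP$ converges in trace norm. Choose $P$ so that the right side is small for the limit operator.

2. The assignment $u\otimes u'\mapsto(u(z_i)u'(z_j))_{i,j}$ defines a linear map from finite rank operators to random matrices, the latter taken up to almost sure equality. By the singular value decomposition and the Cauchy--Schwarz inequality, it has norm at most $N$ from $\|\cdot\|_1$ to $\E\|\cdot\|_1$. Its continuous extension sends $T_\Phi=\sum_i\Phi_i\otimes\Phi_i$ to $\bK$, and $T_{\Phi'}$ to $\bK'$.
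\end{proof}

\section{The mean field limit of relabeling invariant kernels}\label{sec.kernels}

Let $k^{[M]}:X^M\times X^M\to\R$ be kernels, that is, symmetric positive semidefinite functions.

\begin{assumption}\label{ass.kernel}
There are a constant $C_k$ and a modulus $\omega_k$ such that the following holds for all $M$ and all arguments.
\begin{enumerate}
\item \emph{(Relabeling invariance)} $k^{[M]}(\sigma\vec x,\sigma\vec x')=k^{[M]}(\vec x,\vec x')$ for all $\sigma\in\Perm_M$.
\item \emph{(Boundedness)} $|k^{[M]}(\vec x,\vec x')|\le C_k$.
\item \emph{(Equicontinuity)} $|k^{[M]}(\vec x_1,\vec x_1')-k^{[M]}(\vec x_2,\vec x_2')|\le\omega_k\big(d_M(\vec x_1,\vec x_2)+d_M(\vec x_1',\vec x_2')\big)$.
\end{enumerate}
\end{assumption}

By \eqref{eq.facts}, this is weaker than Assumption 3.1 of \cite{FHRST}. We call $k\in C(\Pb(X\times X))$ the \emph{mean field limit} of the sequence if
\[
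\sup_{\vec x,\vec x'\in X^M}\big|k^{[M]}(\vec x,\vec x')-k(\muhat[\vec x,\vec x'])\big|\longrightarrow0 .
\]
Theorem \ref{thm.lions} and \eqref{eq.facts}, applied to $X\times X$, show that a subsequence always has such a limit. The limits will be described by the following objects.

\begin{definition}\label{def.hierarchy}
A \emph{hierarchy} consists of Hilbert spaces $\mathcal H_n$ and centered functions $\phi_n^\mu\in L^2(\mu^{\otimes n};\mathcal H_n)$, for $n\ge0$ and $\mu\in\Pb(X)$, with the following properties for some constant $C$ and modulus $\omega$.
\begin{enumerate}
\item[(i)] The \emph{$n$-body kernel} $K_n^{\mu,\nu}(a,b)=\langle\phi_n^\mu(a),\phi_n^\nu(b)\rangle$ satisfies $K_n^{\mu,\nu}(\sigma a,\sigma b)=K_n^{\mu,\nu}(a,b)$ for $\sigma\in\Perm_n$, almost everywhere with respect to $\mu^{\otimes n}\otimes\nu^{\otimes n}$.
\item[(ii)] $\sum_n\|\phi_n^\mu\|^2\le C$ for every $\mu$.
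\item[(iii)] $\sum_n\int\|\phi_n^\mu(a)-\phi_n^\nu(b)\|^2\dd\pi^{\otimes n}\le2\omega(d_X(\pi))$ for every $\pi\in\Pb(X\times X)$.
\end{enumerate}
\end{definition}

Integrals of $K_n^{\mu,\nu}$ against $\pi^{\otimes n}$ are understood through the functions $\phi_n$. They are well defined because $\pi^{\otimes n}$ has marginals $\mu^{\otimes n}$ and $\nu^{\otimes n}$.

\begin{theorem}\label{thm.class}
A function $k:\Pb(X\times X)\to\R$ is the mean field limit of kernels satisfying Assumption \ref{ass.kernel} if and only if it has the expansion \eqref{eq.expansion} for some hierarchy. The series converges uniformly in $\pi$, and $k$ determines every $K_n^{\mu,\nu}$ almost everywhere. For a given sequence one can take $C=C_k$ and $\omega=\omega_k$.
\end{theorem}

The proof needs two compactness estimates. The first is the noise operator argument familiar from the analysis of Boolean functions \cite{OD}. For a finite Borel partition $\mathcal C$ of $X$, let $E_{\mathcal C}$ be the conditional expectation on $L^2(\mu^{\otimes n})$ given the cells of all $n$ variables.

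\begin{lemma}\label{lem.tight}
Let $L\ge1$ and let the cells of $\mathcal C$ have diameter at most $\delta$. Every hierarchy satisfies
\begin{equation}\label{eq.tight}
\sum_{n\ge L}\|\phi_n^\mu\|^2\le2\omega(D/L),\qquad\sum_n\|\phi_n^\mu-E_{\mathcal C}\phi_n^\mu\|^2\le\omega(\delta).
\end{equation}
\end{lemma}

\begin{proof}
Take $\pi=t\Delta_\mu+(1-t)\mu\otimes\mu$ with $t=1-1/L$. Centering gives $\int K_n^{\mu,\mu}\dd\pi^{\otimes n}=t^n\|\phi_n^\mu\|^2$. So (iii) implies $\sum_n(1-t^n)\|\phi_n^\mu\|^2\le\omega(D/L)$, and $1-t^n\ge\frac12$ for $n\ge L$. For the second bound, let $\pi$ be the law of two samples of $\mu$ that lie in the same cell and are independent given that cell. Then $d_X(\pi)\le\delta$ and $\int K_n^{\mu,\mu}\dd\pi^{\otimes n}=\|E_{\mathcal C}\phi_n^\mu\|^2$, and we use (iii) again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.class}]
In Steps 1 to 3, $k$ is the limit of kernels $k^{[M]}$ satisfying Assumption \ref{ass.kernel}.

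\textbf{Step 1.} We construct a hierarchy for each $M$. The feature map $\Phi(\vec x)=k^{[M]}(\cdot,\vec x)\in H_M$ satisfies
\begin{equation}\label{eq.featuremod}
\|\Phi(\vec x)\|^2\le C_k,\qquad\|\Phi(\vec x)-\Phi(\vec x')\|^2\le2\omega_k(d_M(\vec x,\vec x')).
\end{equation}
Put $\phi_{n,M}^\mu=\binom Mn^{1/2}\Phi^\mu_{[n]}$ for $n\le M$ and $\phi_{n,M}^\mu=0$ otherwise, with $n$-body kernels $K_{n,M}^{\mu,\nu}$. The function $\langle\Phi_S^\mu,\Phi_S^\nu\rangle$ is obtained by applying the operators in \eqref{eq.hoeffding} to the two arguments of $k^{[M]}$. Relabeling invariance therefore gives (i), as well as
\begin{equation}\label{eq.sameS}
\langle\Phi_S^\mu(a),\Phi_S^\nu(b)\rangle=\tbinom Mn^{-1}K_{n,M}^{\mu,\nu}(a,b)\qquad\text{whenever }|S|=n .
\end{equation}
Let $(\vec x,\vec x')$ have law $\pi^{\otimes M}$. For $S\ne S'$ we have $\E\langle\Phi_S^\mu(x_S),\Phi_{S'}^\nu(x'_{S'})\rangle=0$, as is seen by integrating first over a pair $(x_i,x_i')$ with $i$ in exactly one of the two sets. Hence
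\begin{equation}\label{eq.finiteexp}
\E\,k^{[M]}(\vec x,\vec x')=\sum_n\int K_{n,M}^{\mu,\nu}\dd\pi^{\otimes n}.
\end{equation}
Apply this also to $\Delta_\mu$ and $\Delta_\nu$. It follows that the sums in (ii) and (iii) equal $\E\|\Phi(\vec x)\|^2$ and $\E\|\Phi(\vec x)-\Phi(\vec x')\|^2$. By \eqref{eq.featuremod} and Jensen's inequality, $(\phi_{n,M}^\mu)$ is a hierarchy with $C=C_k$ and $\omega=\omega_k$.

\textbf{Step 2.} We pass to a weak limit. Define $A_{n,M}^\mu u=\int u\,\phi_{n,M}^\mu\dd\mu^{\otimes n}$ for $u\in L^2(\mu^{\otimes n})$. This operator has Hilbert--Schmidt norm $\|\phi_{n,M}^\mu\|\le\sqrt{C_k}$. For $u\in C(X^n)$ and an optimal coupling $\pi$ of $\mu$ and $\nu$,
\begin{equation}\label{eq.equi}
\|A_{n,M}^\mu u-A_{n,M}^\nu u\|\le\|u\|_\infty\sqrt{2\omega_k(\dkr(\mu,\nu))}+\Big(C_k\int|u(a)-u(b)|^2\dd\pi^{\otimes n}\Big)^{1/2}.
\end{equation}
Thus the maps $\mu\mapsto A^\mu_{n,M}u$ are equicontinuous. A diagonal argument over countable dense subsets of $\Pb(X)$ and $C(X^n)$ gives a subsequence along which $\langle A_{n,M}^\mu u,A_{n,M}^\nu u'\rangle$ converges for all $n,\mu,\nu$ and all continuous $u,u'$. By density it converges for all square integrable $u,u'$.

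For each $n$ the limit is a kernel on the set of pairs $(\mu,u)$. It therefore equals $\langle A_n^\mu u,A_n^\nu u'\rangle$ for vectors $A_n^\mu u$ that span a Hilbert space $\mathcal H_n$. Linearity in $u$, the norm bound and \eqref{eq.equi} pass to the limit, so $\mathcal H_n$ is separable. Fatou's lemma along an orthonormal basis gives $\|A_n^\mu\|_2^2\le C_k$. Hence $A_n^\mu u=\int u\,\phi_n^\mu\dd\mu^{\otimes n}$ for some $\phi_n^\mu\in L^2(\mu^{\otimes n};\mathcal H_n)$. Property (i) passes to the limit. So does centering, which says that $A_n^\mu u=0$ whenever $u$ is independent of one of its variables. Finally, apply Fatou's lemma to an orthonormal basis of $\ker E_{\mathcal C}$. Together with \eqref{eq.tight} for $\phi_{n,M}^\mu$, this gives $\|\phi_n^\mu-E_{\mathcal C}\phi_n^\mu\|^2\le\omega_k(\delta)$.

\textbf{Step 3.} We show that for every $n$ and $\pi$,
\begin{equation}\label{eq.termwise}
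\int K_{n,M}^{\mu,\nu}\dd\pi^{\otimes n}\longrightarrow\int K_n^{\mu,\nu}\dd\pi^{\otimes n}.
\end{equation}
Replacing each $\phi$ by $E_{\mathcal C}\phi$ changes either side by at most $2\sqrt{C_k\omega_k(\delta)}$. After this replacement the left side is a fixed finite linear combination of numbers $\langle A_{n,M}^\mu u,A_{n,M}^\nu u'\rangle$, where $u,u'$ are indicators of products of cells. These converge, and $\delta\to0$ proves \eqref{eq.termwise}. The case $\pi=\Delta_\mu$ gives $\|\phi_{n,M}^\mu\|\to\|\phi_n^\mu\|$. Hence (ii) and (iii) pass to the limit, and $(\phi_n^\mu)$ is a hierarchy.

By the law of large numbers, the left side of \eqref{eq.finiteexp} tends to $k(\pi)$. By \eqref{eq.tight}, the terms with $n\ge L$ contribute at most $2\omega_k(D/L)$, both for finite $M$ and in the limit. This proves \eqref{eq.expansion} with uniform convergence.

\textbf{Step 4.} We prove uniqueness. Let $h$ be a bounded element of the space $\mathcal W\subseteq L^2(\mu\otimes\nu)$ of functions with zero integral in each variable. For small $|t|$ the measure $\pi_t=(1+th)\,\mu\otimes\nu$ is a coupling of $\mu$ and $\nu$. By centering,
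\[
k(\pi_t)=\sum_nt^n\int K_n^{\mu,\nu}(a,b)\prod_{i=1}^nh(a_i,b_i)\dd(\mu\otimes\nu)^{\otimes n}.
\]
So $k$ determines $\langle K_n^{\mu,\nu},h^{\otimes n}\rangle$ for a dense set of $h\in\mathcal W$. By (i) and centering, $K_n^{\mu,\nu}$ is a symmetric tensor in $\mathcal W^{\otimes n}$, and polarization determines it.

\textbf{Step 5.} Conversely, let a hierarchy be given and define $k$ by \eqref{eq.expansion}. Then $|k|\le C$. Couple $\pi$ and $\pi'$ optimally, and apply (ii), (iii) and the Cauchy--Schwarz inequality in each of the two arguments. This gives
\[
|k(\pi)-k(\pi')|\le2\sqrt{2C\omega(\dkr(\pi,\pi'))}.
\]
The functions
\[
k^{[M]}(\vec x,\vec x'):=k(\muhat[\vec x,\vec x'])=\sum_n\frac1{M^n}\sum_{i\in[M]^n}\big\langle\phi_n^{\muhat[\vec x]}(x_{i_1},\dots,x_{i_n}),\phi_n^{\muhat[\vec x']}(x'_{i_1},\dots,x'_{i_n})\big\rangle
\]
are sums of kernels. They satisfy Assumption \ref{ass.kernel} and have the limit $k$.
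\end{proof}

\begin{remark}\label{rem.hierarchy}
\begin{enumerate}
\item By Step 4, $k(\pi)$ depends only on the marginals of $\pi$ if and only if $K_n=0$ for all $n\ge1$. These are the limits obtained in \cite{FHRST}.
\item By uniqueness, $K_{n,M}^{\mu,\nu}\to K_n^{\mu,\nu}$ weakly and $\|\phi_{n,M}^\mu\|\to\|\phi_n^\mu\|$ along the whole sequence.
\item We may and do take $\phi_n^\mu(a)$ jointly measurable in $(\mu,a)$. Indeed, $\mu\mapsto A_n^\mu u$ is continuous for continuous $u$, hence Borel for bounded Borel $u$. So $E_{\mathcal C}\phi_n^\mu(a)$ is jointly measurable, and we take its martingale limit along refining partitions with $\delta\to0$.
\end{enumerate}
\end{remark}

\section{The reproducing kernel Hilbert spaces under exchangeable data}\label{sec.rkhs}

From now on $k^{[M]}$ satisfies Assumption \ref{ass.kernel} and has the mean field limit $k$, with hierarchy $(\phi_n^\mu)$. Let $P_M\in\Pb(X^M)$ be the law of a snapshot.

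\begin{assumption}\label{ass.data}
Each $P_M$ is invariant under $\Perm_M$. The law of $\muhat[\vec x]$ under $P_M$ converges weakly to some $\Lambda\in\Pb(\Pb(X))$.
\end{assumption}

By compactness, every sequence of exchangeable laws has such a subsequence. In particular, the snapshots may come from any system of identical particles with exchangeable initial data, whatever the interaction. The following coupling is standard in the theory of chaos, compare \cite{HM}.

\begin{lemma}\label{lem.coupling}
There are random triples $z=(\mu,\vec\xi,\vec x)$ such that $\mu\sim\Lambda$, the law of $\vec\xi$ given $\mu$ is $\mu^{\otimes M}$, $\vec x\sim P_M$, and $\E\,d_M(\vec\xi,\vec x)\to0$.
\end{lemma}

\begin{proof}
Couple $\mu\sim\Lambda$ and $\vec x\sim P_M$ so that $\E\,\dkr(\mu,\muhat[\vec x])\to0$, and draw $\vec\xi$ from $\mu^{\otimes M}$. Reorder $\vec x$ to match $\vec\xi$ optimally. By \eqref{eq.facts}, $\E\,d_M(\vec\xi,\vec x)\to0$. Now apply one independent uniform permutation to both configurations. This restores the law of $\vec x$ and preserves that of $(\mu,\vec\xi)$.
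\end{proof}

Let $\Omega_M$ be the probability space of these triples, and let $T^{[M]}$ be the operator on $L^2(\Omega_M)$ with integral kernel $k^{[M]}(\vec x,\vec x')$. It is the usual integral operator on $L^2(P_M)$, extended by zero. It describes the RKHS as seen by the data, since $H_M$ is mapped onto the range of its square root.

Let $\mathcal E_n$ be the space of functions $u(\mu,a)$ that are square integrable for $\Lambda(\mathrm d\mu)\mu^{\otimes n}(\mathrm da)$ and centered in $a$. Let $T_n$ be the operator on $\mathcal E_n$ with integral kernel $K_n^{\mu,\nu}(a,b)$. It does not depend on $M$. For $S\subseteq[M]$ define the isometry
\[
\iota_S:\mathcal E_{|S|}\to L^2(\Omega_M),\qquad(\iota_Su)(z)=u(\mu,\xi_S).
\]
By \eqref{eq.hoeffding}, the ranges of the $\iota_S$ are orthogonal and span the functions of $(\mu,\vec\xi)$. Finally, put
\begin{equation}\label{eq.model}
\boldsymbol\phi_n(z)=\tbinom Mn^{-1/2}\big(\phi_n^\mu(\xi_S)\big)_{|S|=n}\in\mathcal H_n^{\binom Mn},\qquad
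T_n^{[M]}=T_{\boldsymbol\phi_n}=\tbinom Mn^{-1}\sum_{|S|=n}\iota_ST_n\iota_S^* .
\end{equation}

\begin{theorem}\label{thm.operator}
Under Assumptions \ref{ass.kernel} and \ref{ass.data},
\[
\Big\|T^{[M]}-\sum_{n=0}^MT_n^{[M]}\Big\|_1\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq.featurebound}, \eqref{eq.featuremod} and Lemma \ref{lem.coupling}, we may replace $T^{[M]}$ by $T=T_\Phi$, where the feature map $\Phi$ is now evaluated at $\vec\xi$. We work on the functions of $(\mu,\vec\xi)$ and put $\mathsf P_S=\iota_S\iota_S^*$. The main task is to remove the blocks $\mathsf P_ST\mathsf P_{S'}$ with $S\ne S'$.

\textbf{Step 1.} We compare permuting a set of particles with resampling it. For $B\subseteq[M]$, let $\Pi_B$ be the average over all permutations of the coordinates in $B$, and let $E_B=\prod_{i\in B}E_i$. These are orthogonal projections with $E_B\le\Pi_B$. Let $\sigma$ be an independent uniform permutation of $B$, and let $\vec\xi'$ arise from $\vec\xi$ by resampling the coordinates in $B$ from $\mu$. Then
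\[
\|(\Pi_B-E_B)\Phi\|^2=\langle\Phi,\Pi_B\Phi\rangle-\langle\Phi,E_B\Phi\rangle=\E\,k^{[M]}(\vec\xi,\sigma\vec\xi)-\E\,k^{[M]}(\vec\xi,\sigma\vec\xi').
\]
Since $\sigma$ is uniform, the last term is unchanged if we first reorder $\xi'_B$ to match $\xi_B$ optimally. By \eqref{eq.facts} and Jensen's inequality,
\[
\|(\Pi_B-E_B)\Phi\|^2\le\epsilon_M^2:=\max_{1\le b\le M}\omega_k(2b\gamma_b/M)\longrightarrow0 .
\]
By relabeling invariance, $T$ commutes with the reflection $2\Pi_B-I$. So \eqref{eq.featurebound} shows that the reflection $U_B=2E_B-I$ satisfies
\begin{equation}\label{eq.almostcommute}
\|U_BTU_B-T\|_1\le4\sqrt{C_k}\,\epsilon_M\qquad\text{for all }B\subseteq[M].
\end{equation}

\textbf{Step 2.} We show that $T$ almost commutes with the operators $O_B=\sum_S(-1)^{|S\cap B|}\mathsf P_S$. Color the elements of $B$ independently and uniformly with $q$ colors. Let $B_1,\dots,B_q$ be the color classes, and put $U=U_{B_1}\cdots U_{B_q}$. On the range of $\mathsf P_S$, the operator $U_{B_i}$ equals $-1$ if $S$ meets $B_i$, and $+1$ otherwise. Hence $U=O_B$ on this range unless two elements of $S\cap B$ have the same color. For $|S|<L$ this has probability at most $L^2/q$. By \eqref{eq.sameS} and \eqref{eq.tight}, $\sum_{|S|\ge L}\|\mathsf P_S\Phi\|^2\le2\omega_k(D/L)$. Some coloring therefore satisfies
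\[
\|(U-O_B)\Phi\|^2\le4\big(C_kL^2/q+2\omega_k(D/L)\big).
\]
Applying \eqref{eq.almostcommute} $q$ times and then \eqref{eq.featurebound}, we obtain
\[
\sup_B\|O_BTO_B-T\|_1\le4\sqrt{C_k}\Big(q\,\epsilon_M+\big(C_kL^2/q+2\omega_k(D/L)\big)^{1/2}\Big).
\]
Let $M\to\infty$, then $q\to\infty$, then $L\to\infty$. This shows that the left side tends to zero. The average of $O_BTO_B$ over all $B\subseteq[M]$ is $\sum_S\mathsf P_ST\mathsf P_S$. Thus $\|T-\sum_S\mathsf P_ST\mathsf P_S\|_1\to0$.

\textbf{Step 3.} We identify the diagonal blocks. Let $T_{n,M}$ be the operator on $\mathcal E_n$ with kernel $K_{n,M}^{\mu,\nu}$. By \eqref{eq.sameS}, $\mathsf P_ST\mathsf P_S=\binom Mn^{-1}\iota_ST_{n,M}\iota_S^*$ for $|S|=n$. Hence
\[
\Big\|\sum_S\mathsf P_ST\mathsf P_S-\sum_{n=0}^MT_n^{[M]}\Big\|_1=\sum_{n=0}^M\|T_{n,M}-T_n\|_1 .
\]
By Remark \ref{rem.hierarchy} and dominated convergence, $T_{n,M}\to T_n$ weakly and $\tr T_{n,M}\to\tr T_n$. So each term tends to zero by Lemma \ref{lem.operators}. The terms with $n\ge L$ sum to at most $4\omega_k(D/L)$ by \eqref{eq.tight}, and the theorem follows.
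\end{proof}

\section{The mean field limit of the learning curve}\label{sec.curve}

Let $\vec x_0,\vec x_1,\dots$ be independent with law $P_M$, and let $y_j=f_M(\vec x_j)+\varepsilon_j$. The $\varepsilon_j$ are i.i.d.\ with mean zero and variance $s^2\ge0$. The measurable target $f_M$ may be deterministic or random. Inputs, noise and target are independent. For the estimator \eqref{eq.krr} with fixed $\lambda>0$ we set
\[
\mathcal R_M(N)=\E\big(y_0-\hat f_M(\vec x_0)\big)^2 .
\]
The target need not be symmetric. Its mean field limit is defined through a kernel.

\begin{assumption}\label{ass.target}
The kernels $g^{[M]}(\vec x,\vec x')=\frac1{M!}\sum_{\sigma\in\Perm_M}\E[f_M(\sigma\vec x)f_M(\sigma\vec x')]$ satisfy Assumption \ref{ass.kernel}, with constant $C_g$, and have a mean field limit $g$.
\end{assumption}

This holds for the convergent sequences of symmetric functionals considered in \cite{FHRST}. It holds for $f_M(\vec x)=h(x_1,\dots,x_r,\muhat[\vec x])$ with $h$ continuous and $r$ fixed. It also holds for random targets whose covariance is any kernel sequence from Section \ref{sec.kernels} that has a limit, provided they have mean zero. We denote the hierarchy of $g$ by $(\psi_n^\mu)$, and the analogues of $\boldsymbol\phi_n,T_n,T_n^{[M]}$ by $\boldsymbol\psi_n,Q_n,Q_n^{[M]}$.

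Fix $n\ge1$ and $\alpha\in[0,\infty)$. Define
\begin{align*}
\Sigma(\mu)&=\int\phi_n^\mu\otimes\phi_n^\mu\dd\mu^{\otimes n},&\lambda_n(\mu)&=\lambda+\sum_{m>n}\|\phi_m^\mu\|^2,\\
\Theta(\mu)&=\int\psi_n^\mu\otimes\phi_n^\mu\dd\mu^{\otimes n},&\eta_n(\mu)&=s^2+\sum_{m>n}\|\psi_m^\mu\|^2 .
\end{align*}
By (iii), these depend continuously on $\mu$, the operators in trace norm. For a positive $\kappa\in C(\Pb(X))$ put
\begin{gather*}
R=R[\kappa]=\Big(I+\alpha\int\frac\Sigma\kappa\dd\Lambda\Big)^{-1},\qquad v[\kappa](\mu)=\tr(\Sigma(\mu)R),\qquad\Gamma=\Big(\int\frac\Theta\kappa\dd\Lambda\Big)R,\\
\beta(\mu)=\eta_n(\mu)+\|\psi_n^\mu-\alpha\Gamma\phi_n^\mu\|^2,\qquad(\mathcal Lh)(\mu)=\alpha\int\tr\big(\Sigma(\mu)R\,\Sigma(\nu)R\big)\frac{h(\nu)}{\kappa(\nu)^2}\dd\Lambda(\nu).
\end{gather*}
The limit problem consists of two equations on $\Pb(X)$, for an effective ridge $\kappa$ and an error $e$:
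\begin{equation}\label{eq.limit}
\kappa=\lambda_n+v[\kappa],\qquad e=\beta+\mathcal Le .
\end{equation}
By Lemma \ref{lem.limit} below they have a unique continuous solution with $\kappa>0$. The $n$-body kernels determine a hierarchy up to isometries, so this solution depends only on $k,g,\Lambda$ and the numbers $n,\alpha,\lambda,s$. Let $\mathsf N_m$ be the orthogonal projection of $\mathcal E_m$ onto $\ker T_m$.

\begin{theorem}\label{thm.curve}
Let Assumptions \ref{ass.kernel}, \ref{ass.data} and \ref{ass.target} hold, and let $k$ be the mean field limit of $k^{[M]}$. Suppose that $N=N(M)$ satisfies
\begin{equation}\label{eq.regime}
N\Big/\binom Mn\longrightarrow\alpha,\qquad N/M^{n-1}\longrightarrow\infty .
\end{equation}
If $\ker T_m\subseteq\ker Q_m$ for all $m<n$, in particular if these $T_m$ are injective, then
\[
\lim_{M\to\infty}\mathcal R_M(N)=\int e\dd\Lambda .
\]
Without this condition,
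\begin{equation}\label{eq.bounds}
\int e\dd\Lambda\le\liminf\mathcal R_M(N)\le\limsup\mathcal R_M(N)\le\int e\dd\Lambda+\Big(1+\frac{C_k}\lambda\Big)^2\sum_{m<n}\tr(Q_m\mathsf N_m).
\end{equation}
\end{theorem}

For $\alpha=0$, that is for $M^{n-1}\ll N\ll M^n$, the value $\int e\dd\Lambda$ is the plateau $s^2+\sum_{m\ge n}\tr Q_m$. Every polynomially bounded sequence $N\to\infty$ has a subsequence satisfying \eqref{eq.regime} for some $n$ and $\alpha$.

We first solve the limit equations, then analyze a model containing only the $n$-th term, and finally reduce the theorem to that model. It is convenient to allow a general ridge function $\ell$ in place of $\lambda_n$.

\begin{lemma}\label{lem.limit}
For every positive $\ell\in C(\Pb(X))$, the equations $\kappa=\ell+v[\kappa]$ and $e=\beta+\mathcal Le$ have exactly one continuous solution with $\kappa>0$. With this solution, define
\[
V(\ell)=\int\frac{\eta_n(\mu)+\langle\psi_n^\mu-\alpha\Gamma\phi_n^\mu,\psi_n^\mu\rangle}{\kappa(\mu)}\dd\Lambda(\mu).
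\]
Then $\frac{\mathrm d}{\mathrm dt}V(\ell+t\kappa^2)\big|_{t=0}=-\int e\dd\Lambda$.
\end{lemma}

\begin{proof}
The map $v$ is monotone, and its values form an equicontinuous family with $0\le v[\kappa]\le C_k$. So the iterates of $\kappa\mapsto\ell+v[\kappa]$ starting from $\ell$ increase uniformly to a solution. Also $v[c\kappa]\le c\,v[\kappa]$ for $c\ge1$. If $\kappa,\kappa'$ were solutions with $c=\max\kappa/\kappa'>1$, we would get $\kappa\le\ell+c\,v[\kappa']<c\kappa'$ everywhere, which is impossible. Hence $\kappa$ is unique.

The map $v$ is smooth, with derivative $\mathcal L$. The operator $\mathcal L$ has a nonnegative kernel, and at the solution $\mathcal L\kappa=\tr(\Sigma(R-R^2))\le\kappa-\ell$. So $\mathcal L$ is a strict contraction for the norm $\|h/\kappa\|_\infty$. This gives existence and uniqueness of $e$. By the implicit function theorem, $\kappa$ is differentiable in $\ell$, with $\dot\kappa=(I-\mathcal L)^{-1}\dot\ell$.

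With $\bar\Theta=\int\Theta/\kappa\dd\Lambda$ we have $V=\int(\eta_n+\|\psi_n^\mu\|^2)/\kappa\dd\Lambda-\alpha\tr(\bar\Theta R\bar\Theta^*)$. Differentiation gives $\dot V=-\int\beta\dot\kappa\,\kappa^{-2}\dd\Lambda$. Since $\mathcal L$ is symmetric in $L^2(\kappa^{-2}\Lambda)$, this equals $-\int e\,\dot\ell\,\kappa^{-2}\dd\Lambda$. Take $\dot\ell=\kappa^2$.
\end{proof}

\begin{lemma}\label{lem.conc}
Fix $m\ge1$. The variables $\|\boldsymbol\phi_m\|^2$ are uniformly integrable as $M$ varies, and
\[
\sup_{A=A^*,\ \|A\|\le1}\E\Big|\langle\boldsymbol\phi_m,A\boldsymbol\phi_m\rangle-\E\big[\langle\boldsymbol\phi_m,A\boldsymbol\phi_m\rangle\,\big|\,\mu\big]\Big|\longrightarrow0 .
\]
The same holds for $\boldsymbol\psi_m$.
\end{lemma}

\begin{proof}
The variable $\|\boldsymbol\phi_m\|^2$ is an average of variables with one fixed integrable law, which gives uniform integrability. Set $\phi_m^\mu(a)$ to zero where its norm exceeds $L$. This changes $\boldsymbol\phi_m$ by an amount that tends to zero in $L^2$ as $L\to\infty$, uniformly in $M$. So we may assume $\|\phi_m^\mu(a)\|\le L$; centering is not used below.

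Resampling $\xi_i$ changes $\boldsymbol\phi_m$ by a vector $\delta_i$ with $\|\delta_i\|^2\le4L^2m/M$. It is supported on the blocks $S\ni i$. Let $J_i$ project onto these blocks, so that $\sum_iJ_i=mI$. The squared changes of the quadratic form sum to at most
\[
\sum_i\big(8\|\delta_i\|^2\|J_iA\boldsymbol\phi_m\|^2+2\|\delta_i\|^4\big)\le64m^2L^4/M .
\]
Apply the Efron--Stein inequality conditionally on $\mu$.
\end{proof}

Extend the training inputs to independent triples $z_j=(\mu_j,\vec\xi_j,\vec x_j)$ as in Lemma \ref{lem.coupling}. Let $\bK_m$ and $\bY_m$ be the Gram matrices of $\boldsymbol\phi_m$ and $\boldsymbol\psi_m$ at $z_1,\dots,z_N$. The model is
\[
\tilde\bG_\ell=\big(\bK_n+\diag\ell(\mu_j)\big)^{-1},\qquad\tilde\bY=\bY_n+\diag\eta_n(\mu_j).
\]
We treat it by the classical leave-one-out resolvent method \cite{BZ}. Fixed point equations like the first one in \eqref{eq.limit} are known for finite Gaussian mixtures \cite{BGC}.

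\begin{proposition}\label{prop.model}
Let $\ell$ and $\kappa$ be as in Lemma \ref{lem.limit}, and assume \eqref{eq.regime}. Then $1/(\tilde\bG_\ell)_{11}-\kappa(\mu_1)\to0$ in $L^1$, and $\frac1N\E\tr(\tilde\bG_\ell\tilde\bY)\to V(\ell)$.
\end{proposition}

\begin{proof}
Write $p=\binom Mn$, $u_j=\boldsymbol\phi_n(z_j)$, $w_j=\boldsymbol\psi_n(z_j)$ and $\ell_j=\ell(\mu_j)$. Operators on $\mathcal H_n$ act on $\mathcal H_n^p$ block by block, and $\tau$ denotes the trace on $\mathcal H_n^p$ divided by $p$. By centering,
\begin{equation}\label{eq.cov}
\E[u_1\otimes u_1\mid\mu_1]=\Sigma(\mu_1)/p,\qquad\E[w_1\otimes u_1\mid\mu_1]=\Theta(\mu_1)/p .
\end{equation}
Let $\hat R=(I+\sum_ju_j\otimes u_j/\ell_j)^{-1}$, and let $\hat R_1$ be the same operator with $j=1$ omitted. The Schur complement and Sherman--Morrison formulas give
\begin{equation}\label{eq.sm}
\hat\kappa:=\frac1{(\tilde\bG_\ell)_{11}}=\ell_1+\langle u_1,\hat R_1u_1\rangle,\qquad
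\hat R_1-\hat R=\frac{\hat R_1u_1\otimes\hat R_1u_1}{\hat\kappa},\qquad
\frac{\hat Ru_1}{\ell_1}=\frac{\hat R_1u_1}{\hat\kappa}.
\end{equation}
In particular $\hat\kappa\ge\min\ell$, and omitting a sample adds to $\hat R$ a positive operator of trace at most $1$.

\textbf{Step 1.} Put $\bar\kappa(\mu)=\ell(\mu)+\E\,\tau(\hat R_1\Sigma(\mu))$. These functions are equicontinuous and lie between $\ell$ and $\ell+C_k$. For fixed $\mu$, resampling one $z_j$ changes $\tau(\hat R_1\Sigma(\mu))$ by at most $C_k/p$. Its variance is therefore at most $NC_k^2/p^2\to0$. Since $\hat R_1$ is independent of $z_1$, Lemma \ref{lem.conc} and \eqref{eq.cov} give
\begin{equation}\label{eq.kappabar}
\hat\kappa-\bar\kappa(\mu_1)\longrightarrow0\quad\text{in }L^1 .
\end{equation}

\textbf{Step 2.} We show that $\bar\kappa\to\kappa$ uniformly. Let $B$ be a trace class operator on $\mathcal H_n$ with $\|B\|\le C_k$. Multiply $I=\hat R+\sum_j\hat Ru_j\otimes u_j/\ell_j$ on the right by $B$ and apply $\E\,\tau$. By \eqref{eq.sm},
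\[
\tr B=\E\,\tau(\hat RB)+\frac Np\,\E\frac{\langle u_1,B\hat R_1u_1\rangle}{\hat\kappa}.
\]
Replacing $\hat R$ by $\hat R_1$ costs at most $C_k/p$. By \eqref{eq.kappabar} and the uniform integrability of $\|u_1\|^2$, we may replace $\hat\kappa$ by $\bar\kappa(\mu_1)$. Then \eqref{eq.cov} gives, uniformly in $B$,
\[
\tr B=\E\,\tau\big(\hat R_1R[\bar\kappa]^{-1}B\big)+o(1).
\]
The choice $B=R[\bar\kappa]\Sigma(\mu)$ yields $v[\bar\kappa]=\bar\kappa-\ell+o(1)$ uniformly in $\mu$. So every uniform limit point of $\bar\kappa$ solves the equation for $\kappa$. The Arzel\`a--Ascoli theorem and Lemma \ref{lem.limit} give $\bar\kappa\to\kappa$. With \eqref{eq.kappabar}, this proves the first claim.

\textbf{Step 3.} The diagonal part of $\tilde\bY$ contributes $\E[\eta_n(\mu_1)/\hat\kappa]\to\int\eta_n/\kappa\dd\Lambda$. To treat $\bY_n$, put $c_j=\sum_i(\tilde\bG_\ell)_{ji}w_i$ and $\hat W=\sum_jc_j\otimes u_j$. Then $\hat W$ minimizes $\sum_j\|w_j-Wu_j\|^2/\ell_j+\|W\|_2^2$. Let $\hat W_1$ be the minimizer with $j=1$ omitted. Block inversion gives the usual leave-one-out identities
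\begin{equation}\label{eq.loo}
c_1=(w_1-\hat W_1u_1)/\hat\kappa,\qquad\hat W-\hat W_1=c_1\otimes\hat R_1u_1 .
\end{equation}
Comparison with $W=0$ gives $\E\|\hat W_1\|_2^2=O(N)$. By \eqref{eq.cov}, it follows that $\E\|w_1-\hat W_1u_1\|^2=O(1)$.

Let $r_j=w_j-\alpha\Gamma u_j$. Then $\|r_1\|^2$ is uniformly integrable. By \eqref{eq.cov} and the definition of $\Gamma$, we have $\E[r_1\otimes u_1/\kappa(\mu_1)]=\Gamma/p$. With $\langle\cdot,\cdot\rangle_2$ the Hilbert--Schmidt product of operators on $\mathcal H_n^p$,
\begin{align*}
\frac1N\E\tr(\tilde\bG_\ell\bY_n)&=\frac1N\E\sum_j\langle w_j,c_j\rangle=\E\langle r_1,c_1\rangle+\frac\alpha N\E\langle\Gamma,\hat W\rangle_2\\
&=\E\frac{\langle r_1,w_1\rangle}{\kappa(\mu_1)}+\Big(\frac\alpha N-\frac1p\Big)\E\langle\Gamma,\hat W_1\rangle_2+\frac\alpha N\E\langle\Gamma,\hat W-\hat W_1\rangle_2+o(1).
\end{align*}
Here we replaced $\hat\kappa$ by $\kappa(\mu_1)$ in $c_1$. This is justified by the Cauchy--Schwarz inequality, since $\E[\|r_1\|^2(1/\hat\kappa-1/\kappa(\mu_1))^2]\to0$. The third term is $O(1/N)$ by \eqref{eq.loo}. The second is $O(|\alpha/N-1/p|\sqrt{pN})$, which tends to zero both for $\alpha>0$ and for $\alpha=0$. The first equals $V(\ell)-\int\eta_n/\kappa\dd\Lambda$.
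\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.curve}]
Condition \eqref{eq.regime} is unaffected by replacing $N$ with $N+1$, so it suffices to study $\mathcal R_M(N-1)$. For random $N\times N$ matrices we write
\[
|\mathbf A|_1=\tfrac1N\E\|\mathbf A\|_1,\qquad|\mathbf A|_2=\big(\tfrac1N\E\|\mathbf A\|_2^2\big)^{1/2}.
\]
Then $|\mathbf A|_1\le|\mathbf A|_2$, and $|\mathbf A|_2^2\le c\,|\mathbf A|_1$ if $\|\mathbf A\|\le c$ almost surely.

\textbf{Step 1.} We express the error through Gram matrices. Let
\[
\bK=\big(k^{[M]}(\vec x_i,\vec x_j)\big)_{i,j},\quad\bY=\big(g^{[M]}(\vec x_i,\vec x_j)\big)_{i,j}+s^2I,\quad\bG=(\bK+\lambda I)^{-1},\quad\bZ=\bG\diag(\bG_{jj}^{-2})\,\bG .
\]
Note that $\lambda\le1/\bG_{jj}\le\lambda+C_k$. The residual at $\vec x_j$ of the estimator trained on the other samples is $(\bG\mathbf y)_j/\bG_{jj}$, where $\mathbf y=(y_j)_j$. Hence $\mathcal R_M(N-1)=\frac1N\E\,\mathbf y^\top\bZ\mathbf y$. Applying the same $\sigma\in\Perm_M$ to all $\vec x_j$ changes neither their joint law nor $\bZ$. Averaging over $\sigma$, the target and the noise gives
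\begin{equation}\label{eq.riskformula}
\mathcal R_M(N-1)=\tfrac1N\E\tr(\bZ\bY).
\end{equation}

\textbf{Step 2.} The terms above $n$ become diagonal. By Theorem \ref{thm.operator} and Lemma \ref{lem.operators}, $|\bK-\sum_{m\le M}\bK_m|_1\to0$. By \eqref{eq.model}, the off-diagonal part $\bK_m^\circ$ of $\bK_m$ satisfies
\begin{equation}\label{eq.offdiag}
|\bK_m^\circ|_2^2\le N\|T_m^{[M]}\|_2^2\le NC_k^2\Big/\binom Mm .
\end{equation}
For fixed $m>n$ this tends to zero. Lemma \ref{lem.conc} with $A=I$ gives $(\bK_m)_{11}-\|\phi_m^{\mu_1}\|^2\to0$ in $L^1$. Finally, $|\sum_{m\ge L}\bK_m|_1\le2\omega_k(D/L)$ by \eqref{eq.tight}. The same arguments apply to $g^{[M]}$, and we conclude that
\begin{equation}\label{eq.reduction}
\Big|\bK+\lambda I-\sum_{m\le n}\bK_m-\diag\lambda_n(\mu_j)\Big|_1\to0,\qquad\Big|\bY-\sum_{m<n}\bY_m-\tilde\bY\Big|_1\to0 .
\end{equation}

\textbf{Step 3.} We compare $\bG$ with $\tilde\bG=\tilde\bG_{\lambda_n}$. Fix $\epsilon>0$. For $m<n$, project $\phi_m$ onto a large finite-dimensional subspace of $\mathcal H_m$ and onto its complement. This writes $\sum_{m<n}\bK_m=\bK'+\bK''$, where $\bK'\ge0$ has rank $O(M^{n-1})=o(N)$ and $|\bK''|_1\le\epsilon$. Put $\bG'=(\bK'+\tilde\bG^{-1})^{-1}$. The matrices $\bG,\bG',\tilde\bG$ have norm at most $1/\lambda$. By the resolvent identity, $\bG'-\tilde\bG$ has rank $o(N)$, and \eqref{eq.reduction} gives $|\bG-\bG'|_1\le\lambda^{-2}\epsilon+o(1)$. Hence $|\bG-\tilde\bG|_1\to0$, and so $|\bG-\tilde\bG|_2\to0$.

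As the samples are exchangeable, $\E(\bG_{11}-\tilde\bG_{11})^2\to0$. By Proposition \ref{prop.model}, the bounded variables $1/\bG_{11}-\kappa(\mu_1)$ tend to zero in probability. Put $\tilde\bZ=\tilde\bG\diag(\kappa(\mu_j)^2)\,\tilde\bG$. Then $\bZ$ and $\tilde\bZ$ are uniformly bounded in norm, and $|\bZ-\tilde\bZ|_2\to0$.

The off-diagonal part of $\tilde\bY$ is bounded in $|\cdot|_2$, by the analogue of \eqref{eq.offdiag} with $m=n$. Its diagonal entries are uniformly integrable by Lemma \ref{lem.conc}. Therefore $\frac1N\E\tr((\bZ-\tilde\bZ)\tilde\bY)\to0$. Together with \eqref{eq.riskformula} and \eqref{eq.reduction}, this gives
\begin{equation}\label{eq.split}
\mathcal R_M(N-1)=\frac1N\E\tr(\tilde\bZ\tilde\bY)+\sum_{m<n}\frac1N\E\tr(\bZ\bY_m)+o(1).
\end{equation}

\textbf{Step 4.} We evaluate the first term. The functions $t\mapsto\frac1N\E\tr(\tilde\bG_{\lambda_n+t\kappa^2}\tilde\bY)$ are convex on a fixed neighborhood of $0$, since matrix inversion is operator convex and $\tilde\bY\ge0$. Their derivative at $0$ is $-\frac1N\E\tr(\tilde\bZ\tilde\bY)$. By Proposition \ref{prop.model} they converge pointwise to $V(\lambda_n+t\kappa^2)$. Derivatives of convex functions converge wherever the pointwise limit is differentiable. So Lemma \ref{lem.limit} gives $\frac1N\E\tr(\tilde\bZ\tilde\bY)\to\int e\dd\Lambda$. The sum over $m<n$ in \eqref{eq.split} is nonnegative, which proves the lower bound in \eqref{eq.bounds}.

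\textbf{Step 5.} We bound the terms below $n$. For $u\in L^2(\Omega_M)$ and $\mathbf u=(u(z_j))_j$,
\[
\mathbf u^\top\bG\mathbf u=\min_{f\in H_M}\ \frac1\lambda\sum_j\big(u(z_j)-f(\vec x_j)\big)^2+\|f\|_{H_M}^2 .
\]
Restricting to deterministic $f$, we obtain
\[
\frac1N\E\,\mathbf u^\top\bG\mathbf u\le\min_{f\in H_M}\ \frac1\lambda\|u-f\|_{L^2}^2+\frac1N\|f\|_{H_M}^2=\big\langle u,(\lambda+NT^{[M]})^{-1}u\big\rangle .
\]
Let $m<n$ and $t>0$. Then $N\ge t\binom Mm$ for large $M$. Summing over the coordinates $u$ of $\boldsymbol\psi_m$ gives
\[
\frac1N\E\tr(\bG\bY_m)\le\tr\Big(Q_m^{[M]}\big(\lambda+t\tbinom MmT^{[M]}\big)^{-1}\Big).
\]
We have $\|Q_m^{[M]}\|\le C_g/\binom Mm$. By the resolvent identity, replacing $T^{[M]}$ by $\sum_iT_i^{[M]}$ changes the right side by at most $C_g\,t\lambda^{-2}\|T^{[M]}-\sum_iT_i^{[M]}\|_1$. This tends to zero by Theorem \ref{thm.operator}. After the replacement, the right side equals $\tr(Q_m(\lambda+tT_m)^{-1})$ by \eqref{eq.model}. As $t\to\infty$, this decreases to $\lambda^{-1}\tr(Q_m\mathsf N_m)$. Since $\bZ\le(\lambda+C_k)^2\lambda^{-1}\bG$, the upper bound in \eqref{eq.bounds} follows from \eqref{eq.split}. Finally, $\ker T_m\subseteq\ker Q_m$ means $Q_m\mathsf N_m=0$.
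\end{proof}

\begin{remark}
The condition on the null spaces cannot be dropped, because the mean field limit then need not determine the error. Take $f_M=1$ and $s=0$. The constant kernels $k^{[M]}=0$ and $k^{[M]}=N^{-1/2}$ have the same limit $k=0$. Their errors tend to $1$ and to $0$, which are the upper and the lower bound in \eqref{eq.bounds}, respectively.
\end{remark}

\begin{remark}
Step 3 gives two further limits that need no such condition. The quantity $\frac1N\E\tr(\bK+\lambda I)^{-1}$ converges to $\int\kappa^{-1}\dd\Lambda$ for every $\lambda>0$, which identifies the limiting mean spectral distribution of the kernel matrix. The posterior variance $1/\bG_{11}-\lambda$ of Gaussian process regression at a new snapshot $\vec x$ equals $\kappa(\muhat[\vec x])-\lambda+o(1)$ in probability.
\end{remark}

\section{Examples}\label{sec.examples}

To find the hierarchy of a mean field limit $k$, it suffices to write it in the form \eqref{eq.expansion} with centered functions satisfying (i). Indeed, the sums in (ii) and (iii) then equal $k(\Delta_\mu)$ and $k(\Delta_\mu)+k(\Delta_\nu)-2k(\pi)$, so both properties follow from the uniform continuity of $k$.

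\subsection{Gaussian, Laplace and Mat\'ern kernels}

Let $X\subset\R^d$ be compact and let $\rho$ be a finite measure on $[0,\infty)$. The kernels
\[
k^{[M]}(\vec x,\vec x')=\int\exp\Big(-\frac t{2M}\sum_i|x_i-x_i'|^2\Big)\dd\rho(t)
\]
include the Gaussian, Laplace and Mat\'ern kernels with length scale proportional to $\sqrt M$. They satisfy Assumption \ref{ass.kernel}, but in general not the assumption of \cite{FHRST}. Let $m_\mu$ be the mean of $\mu$ and $\vartheta_\mu=\int|a-m_\mu|^2\dd\mu$. Expanding the exponential gives
\[
K_n^{\mu,\nu}(a,b)=\frac1{n!}\int e^{-t(|m_\mu-m_\nu|^2+\vartheta_\mu+\vartheta_\nu)/2}\prod_{i=1}^nt\langle a_i-m_\mu,b_i-m_\nu\rangle\dd\rho(t).
\]
For the Gaussian kernel, $\rho=\delta_t$, the weights $\|\phi_n^\mu\|^2$ are the Poisson probabilities with parameter $t\vartheta_\mu$.

\subsection{Chaotic and nonchaotic data}\label{sec.spectrum}

If the data are chaotic, that is $\Lambda=\delta_\mu$, then \eqref{eq.limit} reduces at $\mu$ to
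\[
\kappa=\lambda_n+\kappa\tr\big(T_n(\kappa+\alpha T_n)^{-1}\big),\qquad
e=\frac{\eta_n+\kappa^2\tr\big(Q_n(\kappa+\alpha T_n)^{-2}\big)}{1-\alpha\tr\big(T_n^2(\kappa+\alpha T_n)^{-2}\big)} .
\]
This has the form known for inner product kernels on the sphere and the hypercube \cite{Mis,HL,XHMLP,MS}. Theorem \ref{thm.curve} extends it to all chaotic data and all nondegenerate kernels of Section \ref{sec.kernels}.

For general $\Lambda$, the eigenvalues do not determine the learning curve. Let $X=[-1,1]$, $k^{[M]}(\vec x,\vec x')=\frac1M\sum_ix_ix_i'$ and $f_M=0$, and let $s>0$. Let $P_M=\int\mu^{\otimes M}\dd\Lambda$, where $\Lambda$ is carried by measures of mean zero and $\int\vartheta_\mu\dd\Lambda=\frac12$. The only nonzero eigenvalue of $T^{[M]}$ is $1/(2M)$, with multiplicity $M$. For $n=1$ we have $\Sigma(\mu)=\vartheta_\mu$, and \eqref{eq.limit} gives
\[
\int e\dd\Lambda=s^2\Big(1+\frac\alpha2\int\frac{\vartheta_\mu}{(\lambda+\vartheta_\mu)^2}\dd\Lambda+O(\alpha^2)\Big)\qquad\text{as }\alpha\to0 .
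\]
The integral on the right is $\frac12(\lambda+\frac12)^{-2}$ if $\vartheta_\mu$ is constant, and $\frac12(\lambda+1)^{-2}$ if $\vartheta_\mu\in\{0,1\}$. This effect is familiar from elliptical random matrix models \cite{EK09}.

\subsection{Learning the flow of a particle system}

We first give kernels that are nondegenerate for all data. Let $k_0$ be a continuous kernel on $X$ whose RKHS $H_0$ is dense in $C(X)$. Let $\Phi_0$ be its canonical feature map, and now let $m_\mu=\int\Phi_0\dd\mu$. For
\begin{equation}\label{eq.universal}
k^{[M]}(\vec x,\vec x')=\exp\Big(\frac1M\sum_ik_0(x_i,x_i')\Big)\quad\text{we have}\quad
\phi_n^\mu(a)=\frac1{\sqrt{n!}}\Big(\bigoplus_{j\ge0}\frac{m_\mu^{\otimes j}}{\sqrt{j!}}\Big)\otimes\bigotimes_{i=1}^n\big(\Phi_0(a_i)-m_\mu\big).
\end{equation}
Suppose that $u\in\mathcal E_n$ and $T_nu=0$. Then $u$ is orthogonal to all coordinates of $\phi_n$. Being centered, it is orthogonal to all finite products $\prod_j(\int h_j'\dd\mu)\prod_{i=1}^nh_i(a_i)$ with $h_i,h_j'\in H_0$. By the Stone--Weierstrass theorem these span a dense subspace of $C(\Pb(X)\times X^n)$, so $u=0$. Thus every $T_n$ is injective, whatever $\Lambda$ is. For these kernels, Theorem \ref{thm.curve} gives the exact limit for every target satisfying Assumption \ref{ass.target}.

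Now consider $\dot x_i=\frac1M\sum_jF(x_i,x_j)$ in $\R^d$, with $F$ Lipschitz and initial states in a compact set $X$. We wish to learn one coordinate of the first particle at a fixed time, as a function of the initial configuration and from noiseless data. By Dobrushin's estimate \cite{Dob}, the target is $f_M(\vec x)=h(x_1,\muhat[\vec x])$, with $h$ continuous and independent of $M$. Its hierarchy is
\[
\psi_0^\mu=\int h(\cdot,\mu)\dd\mu,\qquad\psi_1^\mu=h(\cdot,\mu)-\psi_0^\mu,\qquad\psi_n^\mu=0\quad(n\ge2).
\]
For the kernel \eqref{eq.universal}, any initial data satisfying Assumption \ref{ass.data}, and polynomially bounded $N\to\infty$, we obtain
\[
\lim\mathcal R_M(N)=\begin{cases}
\int\Var_\mu h(\cdot,\mu)\dd\Lambda(\mu)&\text{if }N/M\to0,\\[2pt]
\int e\dd\Lambda,\text{ with }n=1\text{ in \eqref{eq.limit}},&\text{if }N/M\to\alpha\in(0,\infty),\\[2pt]
0&\text{if }N/M\to\infty .
\end{cases}
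\]
So the motion of a particle is learned once the number of snapshots is large compared with the number of particles. For a kernel that is symmetric in each argument, $H_M$ contains only symmetric functions, and the limiting error is at least the first value for every $N$.

\section{Conclusion}\label{sec.conclusion}

Relabeling invariance and equicontinuity force the mean field limit of a kernel to be a sum of positive definite $n$-body terms. These terms describe the integral operator for exchangeable data up to a vanishing error in trace norm. When the lower terms are nondegenerate, they determine the learning curve at every polynomial sample size.

The results concern the expected squared error at a fixed positive ridge. Interpolation ($\lambda=0$) and other loss functions are not covered. No rates in $M$ are given, since the assumptions allow the kernels and the data to converge arbitrarily slowly.

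\end{document}
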